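# A Short Proof of Finite-Time Landing and Docking with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Breeden and Panagou showed that a suitably tuned robust control barrier function condition, held with equality, brings a spacecraft to its target in finite time and within a prescribed contact speed, despite bounded disturbances. This paper proves their theorem by integrating one differential inequality. The inequality replaces their asymptotic analysis and case distinction, bounds the landing time explicitly, and gives their docking guarantee for initial states near the boundary of the safe set. As in their argument, the disturbance margin must be bounded away from zero, the solution must exist until contact, the chaser must not start beyond the contact surface, and the gradient bound used in the tuning must hold throughout the approach. The last two conditions are implicit in the original proof, and examples show that the theorem is false without either one.

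## I. Introduction

A spacecraft that lands or docks must reach its target without striking it too fast. Control Barrier Functions (CBFs) [1] can enforce the speed limit, even under bounded disturbances and input constraints [2], [3]. However, a controller that guards against the worst disturbance may stop short of the target. Breeden and Panagou [4, Thm. 3] showed how to tune the CBF condition so that contact occurs in finite time.

The proof in [4] has several stages. Invariance of the safe set is taken from [3]. The state is then shown to converge asymptotically to a layer along the boundary of that set, and hence to enter every thicker layer in finite time. A speed estimate on the layer is extended to nearby states. Finally, trajectories that enter the layer and those that do not are treated separately. The tutorial [5, Thm. 4.2] restates the convergence step and refers back for its application. We know of no other proof of the landing theorem. Other finite-time CBF results, such as [6], [7], impose different conditions on the input.

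This paper uses a single function instead. To the remaining distance, we add a penalty for the distance that the chaser can still lose by moving too slowly. The sum is nonnegative and decreases at least at a fixed positive rate until contact, so contact must occur. The penalty alone is nonincreasing, which gives docking.

The pointwise estimates (8)–(10) below are adapted from [4]. Building a Lyapunov function by integrating a ratio of two rates is the device of Sontag and Teel [8], and certifying arrival by a uniformly decreasing function is standard; see, e.g., [9]. Our contribution is the choice of this function for the landing problem. No result of [3] or [4] is assumed.

Section II sets up the problem, Section III contains the whole proof, Section IV gives the examples, and Section V concludes.

## II. Preliminaries

**Notations:** We write $\partial_t$ for the partial derivative in time, $\nabla$ for the gradient in the state, and a dot for the derivative along a solution. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. The map $\operatorname{ssq}(\lambda)=\lambda|\lambda|$ is an increasing bijection of $\mathbb R$.

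**Problem Formulation:** For $t\ge t_0$, consider

$$\dot x=f(t,x)+g(t,x)(u+w_u)+w_x. \tag{1}$$

Here $f,g$ are locally Lipschitz, and the control law $u(t,x)\in\mathcal U$ is piecewise continuous in $t$ and locally Lipschitz in $x$. The disturbances are arbitrary continuous signals with $\|w_u\|\le w_{u,\max}$ and $\|w_x\|\le w_{x,\max}$.

A continuously differentiable function $h(t,x)$ is negative while the chaser and target are apart, and zero at contact. It has relative degree 2, so $\nabla h\,g\equiv0$ and the closing speed $\dot h=\partial_th+\nabla h\,(f+w_x)$ is continuous in time.

**Definition 1** ([4]). Given $\gamma_2>\gamma_1>0$, *landing* means $h=0$ with $0\le\dot h\le\gamma_2$, and *docking* means $h=0$ with $\gamma_1\le\dot h\le\gamma_2$.

Let $t_f$ be the first time at which $h=0$ and $\dot h\ge0$, with $t_f=\infty$ if there is none. The *approach* is the part of the trajectory with $t\le t_f$. Let $l_h$ be the gradient bound used to tune the controller.

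**Assumption 1.** (a) The solution does not escape to infinity before $t_f$. (b) $h(t_0,x(t_0))\le0$. (c) $\|\nabla h\|\le l_h$ throughout the approach.

The proof in [4] uses all three parts, although its theorem does not list them. It lets $t\to\infty$, asserts (b) for every safe initial state, and applies $l_h$ at all distances after defining it only near $\{h=0\}$. Section IV shows that (b) and (c) cannot be omitted.

By (b), $h\le0$ throughout the approach. Indeed, the last zero of $h$ before a positive value would have $\dot h\ge0$.

**Background:** We now recall the design of [4]. The largest closing speed that the disturbance can produce is

$$\dot h_w=\partial_th+\nabla h\,f+\|\nabla h\|\,w_{x,\max}. \tag{2}$$

Given a continuous, decreasing bijection $\Phi$ of $\mathbb R$, define the barrier $H$ (called $H_1$ in [4]) by

$$\Phi(H)=\Phi(h)-\tfrac12\operatorname{ssq}(\dot h_w)+\tfrac12\gamma_2^2. \tag{3}$$

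The safe set is $\mathcal S(t)=\{x\mid H\le0,\ h\le d\}$, where $d=\Phi^{-1}(\Phi(0)-\frac12\gamma_2^2)>0$. The disturbances change $\dot H$ by at most the margin

$$W=\|\nabla H\,g\|\,w_{u,\max}+\|\nabla H\|\,w_{x,\max}. \tag{4}$$

As in [4], we assume that $H$ is continuously differentiable and that $W\ge\eta$ on $\mathcal S$ for some constant $\eta>0$. For a locally Lipschitz $\alpha\in\mathcal K$, the CBF condition is

$$\partial_tH+\nabla H\,(f+gu)\le\big(\alpha(-H)-1\big)W. \tag{5}$$

Finally, let $b=2l_hw_{x,\max}$. The tuning rule of [4] requires $\gamma_2>\gamma_1+b$ and

$$\alpha(\epsilon)=2,\qquad \epsilon=-\Phi^{-1}\!\Big(\Phi(0)+\tfrac12\gamma_2^2-\tfrac12(\gamma_1+b)^2\Big)>0. \tag{6}$$

## III. Methods

The assumptions of Section II are in force throughout this section. We track the depth $z=-H(t,x(t))$ of the state in the safe set, and write $z_0,h_0$ for the initial values of $z,h$. Define

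$$\sigma(\lambda)=\operatorname{ssq}^{-1}\!\big(\gamma_2^2+2\Phi(0)-2\Phi(-\lambda)\big). \tag{7}$$

This function is continuous and decreasing, with $\sigma(0)=\gamma_2$ and, by (6), $\sigma(\epsilon)=\gamma_1+b$.

During the approach, $\Phi(h)\ge\Phi(0)$, so (3) gives $\dot h_w\ge\sigma(z)$, with equality when $h=0$. Also, $\dot h_w-b\le\dot h\le\dot h_w$ by (2) and Assumption 1(c). Therefore,

$$\dot h\ge\sigma(z)-b,\qquad\text{and}\qquad \dot h\le\sigma(z)\ \text{ when } h=0. \tag{8}$$

Next, $\dot H$ is within $W$ of the left side of (5). Thus, apart from the isolated times at which $u$ jumps,

$$\dot z\ge-\alpha(z)W\qquad\text{where (5) holds}, \tag{9}$$

$$\dot z\le-(\alpha(z)-2)W\qquad\text{where (5) holds with equality}. \tag{10}$$

### 1) Robust Safety

The speed limit follows from the usual barrier argument, which we include for completeness.

**Lemma 1.** *Suppose that $x(t_0)\in\mathcal S(t_0)$ and that $u$ satisfies (5) on $\mathcal S$. Then the approach lies in $\mathcal S$, and $\dot h\le\gamma_2$ whenever $h=0$ during the approach.*

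*Proof.* Fix a finite $t_1\le t_f$. Consider any solution on $[t_0,t_1]$ that has $h<d$ throughout and starts with $z>0$. Both $z$ and $W$ are bounded along it, so while $z\ge0$, (9) gives $\dot z\ge-Lz$ for some constant $L$. Hence $e^{Lt}z$ is nondecreasing, and $z$ stays positive. This applies to our solution if $z_0>0$.

If $z_0=0$, then $W>0$ forces $\nabla H\ne0$, so $x(t_0)$ is a limit of states with $z>0$. Under the same disturbance signals, the solutions from these states converge to ours uniformly on $[t_0,t_1]$, by continuous dependence on initial conditions [10, Sec. 3.2]. Those close enough to ours have $h<d$ and hence $z>0$, so $z\ge0$ in the limit.

Finally, when $h=0$, (8) gives $\dot h\le\sigma(z)\le\sigma(0)=\gamma_2$. ∎

### 2) Robust Proximity

It remains to show that $t_f$ is finite. Fix any speed $\gamma\in(0,\gamma_1)$ and, for $\lambda,z\ge0$, define

$$q(\lambda)=\max\{0,\ \gamma+b-\sigma(\lambda)\},\qquad P(z)=\int_0^z\frac{q(\lambda)}{\eta\,(\alpha(\lambda)-2)}\,d\lambda, \tag{11}$$

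where the integrand is taken to be zero wherever $q=0$. Since $\sigma(\epsilon)>\gamma+b$, the function $q$ vanishes on $[0,\epsilon']$ for some $\epsilon'>\epsilon$. Since $\alpha>2$ beyond $\epsilon$, the integrand is continuous and nonnegative.

Physically, $q$ bounds how far the closing speed can fall short of $\gamma$, and the denominator is the guaranteed rate at which the depth shrinks. Thus $P$ bounds the distance that can still be lost.

**Theorem 1** (cf. [4, Thm. 3]). *Under the assumptions of Section II, let $x(t_0)\in\mathcal S(t_0)$. Suppose that $u$ satisfies (5) on $\mathcal S$, with equality at the points of the approach that lie in $\mathcal S$. Then landing occurs at $t_f$, and*

$$t_f-t_0\le\frac{|h_0|+P(z_0)}{\gamma}. \tag{12}$$

*Proof.* By Lemma 1, (10) and $W\ge\eta$ hold during the approach. We claim that

$$\frac{d}{dt}P(z)\ \le\ -q(z)\ \le\ \dot h-\gamma. \tag{13}$$

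For the first inequality, both sides vanish if $q(z)=0$. Otherwise $\alpha(z)>2$, and we multiply $\dot z\le-\eta(\alpha(z)-2)$ by $P'(z)$. The second inequality is (8).

Thus $P(z)-h$ starts at $P(z_0)+|h_0|$, decreases at rate at least $\gamma$, and is nonnegative throughout the approach. This proves (12). At $t_f$, we have $h=0$ and $\dot h\ge0$ by definition, and $\dot h\le\gamma_2$ by Lemma 1. ∎

Docking is the case in which the penalty starts at zero.

**Corollary 1** (cf. [4, Cor. 1]). *If, in addition, $H(t_0,x(t_0))\ge-\epsilon$, then docking occurs at $t_f$, and $t_f-t_0\le|h_0|/\gamma_1$.*

*Proof.* Here $P(z_0)=0$, and $P(z)$ is nonincreasing by (13). Hence $P(z)=0$, and so $q(z)=0$, throughout the approach. By (8), $\dot h\ge\gamma$. Now let $\gamma\uparrow\gamma_1$ here and in (12). ∎

**Remark 1.** In [4], equality in (5) is required on all of $\mathcal S$, which implies our hypothesis. The further assumptions made there, namely an upper bound on $W$ and conditions that make (5) feasible within a compact $\mathcal U$, are not needed once the control law is given.

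## IV. Examples

We now show that parts (b) and (c) of Assumption 1 are needed, even when every hypothesis printed in [4, Thm. 3] holds. One planar system serves for both.

Let $\theta$ be a smooth bijection of $\mathbb R$ with $1\le\theta'\le2$, such that $\theta'=2$ where $\theta\le-1$ and $\theta'=1$ where $\theta\ge-\frac12$. Put $v(x_2)=\sqrt{16+8\arctan x_2}\in(1,6)$, and consider

$$\dot x_1=\frac{v(x_2)}{\theta'(x_1)}-1+w_{x,1},\qquad \dot x_2=\frac{1+x_2^2}{4}\,u+w_{x,2},\qquad h=\theta(x_1).$$

Take $w_{u,\max}=0$, $w_{x,\max}=1$, $\mathcal U=[-20,20]$, $\Phi(\lambda)=-\lambda$, $\gamma_1=1$, and $\gamma_2=4$. The Lipschitz constant of $h$ on the neighborhood $\{|h|<\frac12\}$ of the contact surface is $l_h=1$. Hence $b=2$, $\epsilon=\frac72$, and $d=8$, and $\alpha(\lambda)=8\lambda/(2\lambda+7)$ satisfies (6). Direct computation gives $\dot h_w=v$ and

$$H=h+4\arctan x_2,\qquad W=\sqrt{(\theta')^2+16/(1+x_2^2)^2}\in[1,\sqrt{20}].$$

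The left side of (5) equals $v-\theta'+u$. Therefore, the locally Lipschitz law

$$u=\big(\alpha(\max\{0,-H\})-1\big)W+\theta'-v$$

gives equality on all of $\mathcal S$. It takes values in $\mathcal U$ because $0\le\alpha<4$. Moreover, the input $u=-20$ gives $\dot H<0$ and $\ddot h_w\le-16/v<-1=\Phi'$ under every allowable disturbance. Thus the feasibility conditions in [4, Lemmas 1–2] hold as well.

Now apply the constant disturbance $w_x=(-1,0)$. For $c\in\{1,2\}$, choose $x_2$ with $v(x_2)=2c$, and let $W_c$ be the value of $W$ at this $x_2$ when $\theta'=c$. Then choose $x_1$ so that

$$-H=\alpha^{-1}(1+c/W_c)\in\big(\tfrac76,\tfrac72\big).$$

The inclusion holds because $0<c/W_c<1$, $\alpha(\frac76)=1$, and $\alpha(\frac72)=2$. If $\theta'(x_1)=c$, then $\dot x_1=0$ and $u=c+c-2c=0$, so this state is an equilibrium.

For the first example, let $c=2$. Then $x_2=0$ and $h=H<-1$, so indeed $\theta'=2$. This equilibrium lies in $\mathcal S$ and satisfies (a) and (b), yet the chaser never lands. Hence a gradient bound near the contact surface alone is insufficient.

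For the second example, let $c=1$. Then $\arctan x_2=-\frac32$ and $h=H+6\in(\frac52,\frac{29}{6})$, so indeed $\theta'=1$. Since $h<d$, this equilibrium also lies in $\mathcal S$. It satisfies (a) and (c), and $h$ is never zero. Hence $x(t_0)\in\mathcal S(t_0)$ cannot replace (b).

Both equilibria have $H>-\epsilon$, so the docking guarantee needs (b) and (c) too.

## V. Conclusion

Under the assumptions used in the original argument, the landing and docking guarantees of [4] follow from the standard barrier estimate and the single inequality (13). The same inequality bounds the landing time for all allowable disturbances. It would be useful to find a version of the penalty $P$ that allows for intervals of input saturation, during which (5) is strict.
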